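# Ground Energy Estimation below the Fourier Limit: Sharp Exponents for Depth and Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Phase estimation to accuracy $\epsilon$ normally uses evolution times of order $1/\epsilon$, unless there is a spectral gap or the initial state is nearly an eigenstate. We show that shorter circuits suffice for the ground energy, with no gap and any overlap, and we determine their cost. Let the spectrum lie in $[0,\pi]$, let the ground-state overlap be at least $p$ with $p$ bounded away from 1, and put $\ell=\operatorname{arccosh}(p^{-1/2})$. For $\ell/\sqrt\epsilon\ll T_{\max}\ll\ell/\epsilon$, the best black-box algorithm of query depth $T_{\max}$ uses $\exp[(1+o(1))\pi\ell^2/(4T_{\max}\epsilon)]$ copies of the initial state, even when parallel queries and classical feedback are allowed. For Hadamard tests the exponent doubles, up to a factor $\ln(1/\epsilon)$ in the number of tests. Below depth $(1-o(1))\ell/\sqrt{2\epsilon}$, no number of copies suffices. If Hadamard tests are damped at a known rate $\gamma$ with $\epsilon\ll\gamma\ll1$, the optimal number of tests is $\exp[(1+o(1))\ell\sqrt{2\pi\gamma/\epsilon}]$, up to the same factor. Neither the saving in depth nor the square root is possible for a general dominant eigenvalue.

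## 1 Introduction

Ground energy estimation is a leading application of quantum phase estimation (QPE) [1]. One is given controlled access to $U=e^{-iH}$ and copies of a state $|\Phi\rangle$ with overlap at least $p$ on the ground space of $H$. The goal is to find the smallest eigenvalue $E_0$ within error $\epsilon$. On early fault-tolerant devices, the scarcest resource is the maximal runtime $T_{\max}$ of a single circuit.

Recent algorithms [2–7] aim at the following goals:

- simple circuits, ideally Hadamard tests;
- tolerance of an imperfect initial state;
- total runtime $T_{\rm total}=\mathcal O(\epsilon^{-1}\operatorname{polylog}\epsilon^{-1})$, the Heisenberg limit;
- a small value of $T_{\max}\epsilon$.

Without a gap, these algorithms reach the last goal only when the unwanted part of the initial state is small. Yi, Zhou and Takahashi [2] add a further requirement: the evolution times should be few and discrete. They meet it by compressed sensing, for sparse spectra close to a shifted grid. They then ask whether biased sampling can shorten $T_{\max}$ in discrete protocols, and what the limit is.

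We answer this question for the ground energy. Ref. [2] treats the lowest eigenvalue like any other, but it has one advantage: there is no spectrum below it. A filter may therefore be very large on that side without picking up any unwanted signal. This allows a much sharper edge than the Fourier limit $1/T_{\max}$ suggests.

**Theorem 1 (Informal).** *Let the spectrum lie in $[0,\pi]$, let $p$ be bounded away from 1, and put $\ell=\operatorname{arccosh}(p^{-1/2})$. Assume no gap and no sparsity. For $\ell/\sqrt\epsilon\ll T_{\max}\ll\ell/\epsilon$, the optimal number $M$ of copies of $|\Phi\rangle$ satisfies*
$$
\ln M\sim\frac{\pi\ell^2}{4T_{\max}\epsilon}\quad\text{(black-box algorithms)},\qquad
\ln M\sim\frac{\pi\ell^2}{2T_{\max}\epsilon}\quad\text{(Hadamard tests)}.
$$
*The task becomes impossible at $T_{\max}\sim\ell/\sqrt{2\epsilon}$. For Hadamard tests of any length, damped at a known rate $\gamma$ with $\epsilon\ll\gamma\ll1$,*
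$$
\ln M\sim\ell\sqrt{2\pi\gamma/\epsilon}.
$$
*Both statements on Hadamard tests hold up to an additive term $\ln\ln(1/\epsilon)$.*

In particular, all the goals above can be met together for every fixed $p>0$. A non-adaptive algorithm with $\operatorname{polylog}(1/\epsilon)$ Hadamard tests at integer times reaches the Heisenberg limit while $T_{\max}\epsilon\to0$.

We also treat noisy Hamiltonians with a gap $\Delta\ll\gamma\ll1$. As $\epsilon\to0$, the optimal exponent of $1/\epsilon$ in the number of tests is asymptotic to $\sqrt{\pi\gamma/\Delta}$. For known $\gamma$, this answers a question of Ding, Dong, Tong and Lin [8], whose exponent is linear in $\gamma/\Delta$.

Sec. 2 gives the model, earlier work and the main idea. Sec. 3 presents the algorithms and the formal results, and Sec. 4 discusses their limitations. The proofs are in the appendices.

## 2 Main idea

### 2.1 Setup

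We take the time step as the unit of time. An instance is a finite-dimensional Hamiltonian $H$ with spectrum in $[0,\pi]$, together with a state $|\Phi\rangle$ whose spectral measure $\mu$ satisfies $\mu(\{E_0\})\ge p$. Its signal is
$$
y(t)=\langle\Phi|U^t|\Phi\rangle=\int e^{-iEt}\,d\mu(E),\qquad t\in\mathbb Z .
$$
An algorithm must output $E_0$ within error $\epsilon$, with probability at least $2/3$, on every instance. We consider three classes of algorithms.

**Depth-$N$ algorithms.** The algorithm runs a sequence of circuits, each of which may depend on all earlier outcomes. A circuit starts from ancillas and any number of copies of $|\Phi\rangle$, and it ends by measuring all its qubits. It contains at most $N=T_{\max}$ query layers, separated by arbitrary instance-independent unitaries. A layer consists of any number of controlled-$U$ gates on disjoint registers, or of any number of controlled-$U^\dagger$ gates. (A mixed layer counts as two.) The numbers of circuits, queries and copies are bounded, over all outcome sequences, independently of the dimension. We write $M_{\rm all}$ for the least possible total number of copies.

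**Hadamard tests.** A test with time $|t|\le N$ and phase $\vartheta$ uses one copy. It returns $\pm1$ with mean $\operatorname{Re}[e^{i\vartheta}y(t)]$. Tests may be chosen adaptively. We write $M_{\rm Had}$ for the least number of tests.

**Noisy Hadamard tests.** Every integer $t$ is allowed, but the mean is multiplied by $e^{-\gamma|t|}$, with $\gamma$ known. This is the effect of global depolarizing noise [8]. We write $M_\gamma$ for the least number of tests. We write $M_{\gamma,\Delta}$ when all eigenvalues other than $E_0$ are promised to be at least $E_0+\Delta$.

| Notation | Meaning |
|---|---|
| $\ell$ | $\operatorname{arccosh}(p^{-1/2})$ |
| $\Lambda$ | $\pi\ell^2/(4N\epsilon)$ |
| $\Lambda_\gamma$ | $\ell\sqrt{\pi\gamma/(2\epsilon)}$ |
| $\Lambda_\Delta$ | $\frac12\sqrt{\pi\gamma/\Delta}\,\ln(1/\epsilon)$ |
| $\mathcal P_N$ | real trigonometric polynomials of degree at most $N$ |

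### 2.2 Previous work

The Fourier-filter algorithms of [3, 4] allow any overlap and need no gap. Their maximal runtime is $1/\epsilon$ times a logarithmic factor. Ding and Lin [5] made the prefactor tend to zero as $p\to1$. Ni, Li and Ying [6] obtained the prefactor $\Theta(1-p)$ for $p>4-2\sqrt3$. In later multi-eigenvalue methods, the prefactor is governed by the ratio of residual to dominant weight [7, 9]. None of these gap-free guarantees gives $T_{\max}\epsilon\to0$ at fixed residual weight. With a gap $\Delta$, depth $\widetilde{\mathcal O}(1/\Delta)$ suffices [10].

Known lower bounds include the optimal total query count [11] and a polynomial tradeoff between circuit length and total runtime [12]. Ours are exponential in $1/(T_{\max}\epsilon)$ and allow arbitrarily wide circuits.

Under depolarizing noise, Ref. [8] assumes $p>1/2$ and a gap, and obtains cost $(1/\epsilon)^{2+\Theta(\gamma/\Delta)}$. It also estimates $\gamma$, which we do not.

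With exact data, the gap-free $N^{-2}$ convergence of Krylov methods at the end of a spectrum is classical [13]. The positive half of Theorem 3 below is its trigonometric version. To our knowledge, the error analyses of quantum Krylov methods [14, 15] do not determine the optimal number of shots at a given depth.

Several of our tools have earlier sources. Thresholding a randomly sampled Fourier filter comes from [3], and shaping the control register of QPE goes back to [16]. Endpoint estimation has been studied in statistical deconvolution [17]. The duality between linear estimators and two-point lower bounds is developed in [18]. Our conformal maps are of the comb type used in approximation theory [19]. Our argument that one query layer reveals one Krylov vector is in the spirit of lower bounds on parallel fast-forwarding [20].

### 2.3 QPE by edge filters

To test whether $E_0$ lies below a threshold $\theta$, we estimate
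$$
G(\theta)=\int F(E-\theta)\,d\mu(E)=\sum_tF_te^{i\theta t}y(t),\qquad F(E)=\sum_tF_te^{-iEt}.
$$
We call $F$ an *edge filter* with margin $\xi\in(0,1]$ and width $h\in(0,\epsilon]$ if
$$
F\ge0\ \text{ on }\mathbb R,\qquad F\le1\ \text{ on }[0,\pi],\qquad pF\ge1+2\xi\ \text{ on }[-2\epsilon,-2\epsilon+h].\tag{1}
$$
Then $G(\theta)\le1$ for $0\le\theta\le E_0$, while $G(\theta)\ge1+2\xi$ just below $E_0+2\epsilon$.

Condition (1) places no upper bound on $F$ to the left of the origin. A filter of degree $N$ that may reach height $e^L$ there can grow like $\cosh^2\sqrt{2NLx/\pi}$ at $E=-x$. This equals $1/p$ at $x=2\epsilon$ exactly when $L=\Lambda$. The height is paid for in shots: about $e^{2L}$ with Hadamard tests, and about $e^{L}$ with a control register.

For the converse, we express the value of a band-limited function just left of the origin as an alternating sum of its values on the right, up to an error of about $e^{-L}$. The even and odd terms define two spectra with different ground energies and almost equal signals.

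## 3 Main results

### 3.1 Algorithm

Given an edge filter, let $J=\lceil2\pi/h\rceil$ and $\theta_j=2\pi j/J$ for $0\le j<J$. Both algorithms below are non-adaptive.

**Algorithm 1: Edge search by Hadamard tests**

*Input:* an edge filter $F$, a distribution $q$ on $\mathbb Z$, a sample size $M$, and $\gamma\ge0$.

1. Draw $t_1,\dots,t_M$ independently from $q$.
2. For each $t_k$, run one real and one imaginary test. This gives $Z_k\in\{\pm1\pm i\}$ with mean $e^{-\gamma|t_k|}y(t_k)$.
3. Compute $\hat G(\theta_j)=M^{-1}\sum_k\operatorname{Re}\big[F_{t_k}e^{\gamma|t_k|+i\theta_jt_k}Z_k\big]/q_{t_k}$.
4. Return $\theta_j-\epsilon$ for the first $j$ with $\hat G(\theta_j)>1+\xi$.

**Algorithm 2: Edge search with a control register**

*Input:* an edge filter $F=|f|^2$ with $f(E)=\sum_{t=0}^Nf_te^{-iEt}$ and $J>N$, and a sample size $M$.

1. Prepare $F_0^{-1/2}\sum_tf_t|t\rangle\otimes U^t|\Phi\rangle$ with $N$ controlled queries.
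2. Apply the Fourier transform over $\mathbb Z_J$ to the first register and measure it. Outcome $j$ has probability $G(\theta_j)/(JF_0)$.
3. Repeat $M$ times. Let $\hat G(\theta_j)$ be $JF_0$ times the observed relative frequency of $j$.
4. Return $\theta_j-\epsilon$ for the first $j$ with $\hat G(\theta_j)>1+\xi$.

### 3.2 Statement of the main theorems

The following two lemmas, proved in Appendix C, reduce our problem to approximation theory.

**Lemma 1 (A good filter gives a good estimate).** *Let $\epsilon\le1$.*

*(a) If $|F_t|e^{\gamma|t|}\le Bq_t$ for all $t$, Algorithm 1 succeeds with $M=\lceil4B^2\xi^{-2}\ln(6J)\rceil$.*

*(b) If $\sum_{j:\theta_j\le E}F(E-\theta_j)\le\Sigma$ for all $E\in[0,\pi]$, Algorithm 2 succeeds with $M=\lceil3JF_0(\Sigma+3)\xi^{-2}\rceil$.*

Let $\mu_\pm$ be finitely supported probability measures on $[0,\pi]$, with signals $y_\pm$. An algorithm *separates* them if it identifies the sign with probability at least $2/3$ whenever the spectral measure is $\mu_\pm$ and the spectrum of $H$ lies in $\operatorname{supp}\mu_\pm\cup\{\pi\}$.

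**Lemma 2 (Close signals are hard to separate).**

*(a) Suppose $|\int P\,d(\mu_+-\mu_-)|\le\delta\max_{\mathbb R}|P|$ for all $P\in\mathcal P_N$. Then a depth-$N$ algorithm that separates $\mu_\pm$ uses at least $1/(36\delta)$ copies. If $\delta=0$, no such algorithm exists.*

*(b) In either Hadamard model, suppose $e^{-\gamma|t|}|y_+(t)-y_-(t)|\le\delta$ at all allowed times, with $\gamma=0$ in the noiseless model. For every $\xi\in(0,1)$, there is a finitely supported probability measure $\nu$ on $[1,3]$ such that separating $(1-\xi)\mu_\pm+\xi\nu$ takes at least $\xi/(45\delta^2)$ tests.*

In Theorems 2 and 4(a), all parameters may vary, including $p$, subject to $p\le p_*$ for a fixed $p_*<1$. The theorems are proved in Appendix B.

**Theorem 2 (Depth).** *If $N\epsilon/\ell\to0$ and $N^2\epsilon/\ell^2\to\infty$, then*
$$
\ln M_{\rm all}=(1+o(1))\Lambda,\qquad
(2-o(1))\Lambda\le\ln M_{\rm Had}\le(2+o(1))\Lambda+\ln\ln\frac1\epsilon .
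$$
*The upper bounds are attained by Algorithm 2, and by Algorithm 1 with $q$ uniform on $\{-N,\dots,N\}$.*

**Theorem 3 (The limit of discrete sampling).** *There is an absolute constant $C$ such that the following holds for all sufficiently small $\epsilon$, all $p\in(0,1)$ and all $N\ge1$. If $N\le(1-C\epsilon)\ell/\sqrt{2\epsilon}$, then $M_{\rm all}=\infty$. If $N\ge(1+C\epsilon)\ell/\sqrt{2\epsilon}$, then $M_{\rm Had}<\infty$.*

**Theorem 4 (Noise).** *Let $\gamma\to0$.*

*(a) If $\epsilon/\gamma\to0$, then*
$$(2-o(1))\Lambda_\gamma\le\ln M_\gamma\le(2+o(1))\Lambda_\gamma+\ln\ln\frac1\epsilon .$$

*(b) If $p\in(0,1)$ is fixed, $\Delta/\gamma\to0$ and $\ln(1/\epsilon)/\ln(1/\Delta)\to\infty$, then*
$$M_{\gamma,\Delta}=(1/\epsilon)^{(1+o(1))\sqrt{\pi\gamma/\Delta}}.$$

**Theorem 5 (Other eigenvalues).** *Let $1/2<p<1$ and $\epsilon\le1$. Suppose the target is an eigenvalue of overlap at least $p$ that need not be the lowest. If $N\epsilon<(1-p)/(2p)$, no depth-$N$ algorithm estimates it. With noisy Hadamard tests, at least $\frac13\exp[\gamma(1-p)/(2p\epsilon)]$ tests are needed.*

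**Remark.** Fix $p$. Theorem 2 and monotonicity in $N$ give the following consequences.

- With $\operatorname{polylog}(1/\epsilon)$ copies, the optimal depth is $\Theta(1/(\epsilon\ln\ln\epsilon^{-1}))$. At this depth, Algorithm 1 is Heisenberg-limited and uses $\operatorname{polylog}(1/\epsilon)$ distinct times.
- With $\operatorname{poly}(1/\epsilon)$ copies, the optimal depth is $\Theta(1/(\epsilon\ln\epsilon^{-1}))$.

The proof also shows that, for each fixed $\eta>0$, the bound $\ln M_{\rm all}\ge(1-\eta)\Lambda$ already holds for signals with $\mathcal O(\Lambda)$ frequencies.

## 4 Discussions

We have determined the leading exponent of the cost of ground energy estimation between the Krylov depth $\ell/\sqrt\epsilon$ and the Fourier depth $\ell/\epsilon$. For the ground energy, this answers the question of [2] in two parts. First, biased or adaptive sampling does not improve the exponent of uniform sampling. The gain comes from the complex weights used in post-processing. Second, with time step $\tau$ and spectrum in $[0,\pi/\tau]$, the limit of discrete protocols is $T_{\max}\sim\ell\sqrt{\tau/(2\epsilon)}$.

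The exponents are asymptotic, and we have not tested the algorithms numerically. Edge filters amplify systematic errors as well as shot noise, so our analysis tolerates an unmodelled bias in the tests only up to order $\xi/B$. The general lower bound uses instances of large dimension, and it gives the algorithm copies of $|\Phi\rangle$ rather than a preparation circuit. The noise bounds concern Hadamard tests only.

Three questions remain open.

- What is the exponent for signals with far fewer than $\Lambda$ frequencies?
- What is the cost in the crossover regions $N\asymp\ell/\sqrt\epsilon$ and $N\asymp\ell/\epsilon$?
- Does the square root in Theorem 4 survive when the noise is local, or has to be learned?

## A Standard results

**Fact 1** [21]. For $\operatorname{Re}c>\operatorname{Re}b>0$, Kummer's function
$$
{}_1F_1(b;c;\zeta)=\frac{\Gamma(c)}{\Gamma(b)\Gamma(c-b)}\int_0^1e^{\zeta u}u^{b-1}(1-u)^{c-b-1}\,du
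$$
solves $\zeta Y''+(c-\zeta)Y'-bY=0$ with $Y(0)=1$. Also, $|\Gamma(\frac14+i\beta)|^2\sim2\pi\beta^{-1/2}e^{-\pi\beta}$ as $\beta\to\infty$.

**Fact 2** [22]. Every $P\in\mathcal P_N$ satisfies $|P(z)|\le e^{N|\operatorname{Im}z|}\max_{\mathbb R}|P|$. For $|\theta|<b<\pi$, it also satisfies Videnskii's inequality
$$
|P'(\theta)|\le\frac{N\cos(\theta/2)}{\sqrt{\sin^2(b/2)-\sin^2(\theta/2)}}\ \max_{[-b,b]}|P| .
$$

**Fact 3.** Let $X\subset\mathbb R$ be compact. A linear functional on $\mathcal P_N$ bounded by $\delta\max_X|P|$ is integration against a finitely supported signed measure on $X$ of total variation at most $\delta$. This follows from the separation theorem, applied to the compact convex hull of the signed point evaluations.

**Fact 4** [23]. There is an absolute $c>0$ with the following property. A function of a Haar-random $D\times D$ unitary that is $K$-Lipschitz in the Hilbert–Schmidt norm deviates from its mean by more than $s$ with probability at most $2e^{-cDs^2/K^2}$.

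## B Proofs of the main theorems

We use Lemmas 3–5, which are stated in Appendix B.5. In the proofs of Theorems 2 and 4, we fix $\eta\in(0,1/15]$ and prove the exponents up to a factor $1\pm\mathcal O(\eta)$. Letting $\eta\to0$ then gives the claims. Constants may depend on $\eta$ and $p_*$.

Convexity of $\ln\cosh$ gives $\cosh s'/\cosh s\ge e^{(s'-s)\tanh s}$. Moreover, $\ell$ is bounded away from zero. So for constants $r>1>r'>0$, there is $c>0$ such that
$$
p\cosh^2(r\ell)\ge e^{c\ell},\qquad p\cosh^2(r'\ell)\le e^{-c\ell}.\tag{2}
$$
These margins absorb factors $e^{o(\ell)}$.

### B.1 Proof of Theorem 2

The assumptions say that $\ell=o(\Lambda)$ and $\Lambda=o(N)$. In particular, $\Lambda\to\infty$ and $\epsilon\to0$.

**Upper bounds.** Take $g$ and $A$ from Lemma 3, with
$$
\kappa=(1-3\eta)N/2,\qquad \beta=(1+5\eta)\Lambda/(2\pi).
$$
By Fact 1, $A^2=e^{(1+5\eta+o(1))\Lambda}$.

Choose a constant $s>0$ with $(1-3\eta)\sinh s\le(1-2\eta)s$. The periodic function $g(\sin E)$ is bounded by $Ae^{\kappa\sinh s}$ on $|\operatorname{Im}E|\le s$. Its $t$-th Fourier coefficient is therefore at most $Ae^{\kappa\sinh s-s|t|}$ in modulus. Let $\tilde g$ be its partial sum over $|t|\le d=\lfloor(1-\eta)N/2\rfloor$. On the real line, the truncation error is at most $\rho=\mathcal O(Ae^{-\eta sN/2})=o(1)$.

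Put $n=\lfloor\eta N\rfloor$, $h=\epsilon/\Lambda$, and
$$
w(E)=\frac1n\sum_{t=0}^{n-1}e^{-i(E+2\epsilon)t},\qquad f(E)=\frac{e^{-idE}\tilde g(E)w(E)}{1+\rho},\qquad F=|f|^2 .
$$
The frequencies of $f$ lie in $\{0,\dots,N\}$. On $[0,\pi]$ we have $\sin E\ge0$, so $F\le|w|^2\le1$ there.

On $[-2\epsilon,-2\epsilon+h]$, we have $|w|\ge1-nh=1-o(1)$, because $Nh=\pi\ell^2/(4\Lambda^2)$. On the same interval, $x=-\sin E=(2-o(1))\epsilon$. Since $N\epsilon=o(\ell)$,
$$
8\kappa\beta x-4\kappa^2x^2=\big[(1-3\eta)(1+5\eta)-o(1)\big]\ell^2\ge(1+\eta-o(1))\ell^2 .
$$
By Lemma 3 and (2), $F$ is an edge filter with constant margin $\xi$.

Since $F\ge0$, we have $|F_t|\le F_0$. Parseval's identity for $w$ gives $F_0\le A^2/n$. Thus Lemma 1(a) applies to uniform $q$ with $B=(2N+1)F_0=\mathcal O(A^2)$. It gives $M_{\rm Had}=\mathcal O(A^4\ln(\Lambda/\epsilon))$.

Next, $J/N\sim8\Lambda^2/\ell^2\to\infty$, and $\sum_j|w(E-\theta_j)|^2=J/n$. Thus Lemma 1(b) applies with $\Sigma=J/n=\mathcal O(\Lambda^2)$. It gives $M_{\rm all}=\mathcal O(\Lambda^4A^2)$.

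**Lower bounds.** Apply Lemma 5(i) with
$$
a=2(1+\eta)\epsilon,\qquad T=(1+\eta)N,\qquad L=\Big(\frac{1-\eta}{1+\eta}\Big)^2\Lambda ,
$$
so that $\omega=2(1-\eta)\ell$. Let $n=2\lceil L/2\rceil$, $\sigma=\eta N/n$, $R=e/\sigma=o(1)$, and
$$w(z)=\Big(\frac{\sin\sigma z}{\sigma z}\Big)^n.$$
Then $|w(z)|\le e^{\eta N|\operatorname{Im}z|}$. On the real line $0\le w\le1$, and $w\le e^{-L}$ on $[R,\infty)$. Since $\sigma a=\mathcal O(\ell^2/\Lambda^2)$, we also have $w(-a)\ge e^{-n\sigma^2a^2}=e^{-o(\ell)}$.

Write $\delta_x$ for the unit mass at $x$, and define
$$
m_+=\sum_{k\text{ even},\ x_k\le R}c_kw(x_k)\delta_{x_k},\qquad
m_-=w(-a)\delta_{-a}+\sum_{k\text{ odd},\ x_k\le R}c_kw(x_k)\delta_{x_k}.\tag{3}
$$
These measures have $\mathcal O(TR+L)=\mathcal O(\Lambda)$ atoms.

Let $P\in\mathcal P_N$ with $\max|P|\le1$. By Fact 2, Lemma 5(i) applies to $wP$. The nodes beyond $R$ contribute at most $e^{-L}\sum_kc_k$. Hence
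$$
\Big|\int P\,d(m_+-m_-)\Big|\le\delta:=\mathcal O(e^{\omega-L})=e^{-(1-o(1))L}.
$$
Taking $P=1$ shows that the masses $Z_\pm$ of $m_\pm$ differ by at most $\delta$. Also,
$$\tfrac12\le c_0\le Z_+\le(1+o(1))\cosh^2((1-\eta)\ell).$$
The probability measures $\mu_\pm=m_\pm/Z_\pm$ therefore satisfy the same bound with $4\delta$ in place of $\delta$. By (2), the lowest atom of each has weight at least $p/(1-\xi)$, for a constant $\xi>0$.

Translate both measures by $a$. They now lie in $[0,\pi]$, with ground energies $a>2\epsilon$ and $0$. A correct estimator separates them, and it also separates the mixtures in Lemma 2(b). Lemma 2 gives $M_{\rm all}\ge e^{(1-o(1))L}$ and $M_{\rm Had}\ge e^{(2-o(1))L}$. ∎

### B.2 Proof of Theorem 3

Let $C_n$ be the Chebyshev polynomial of the first kind.

**Upper bound.** The function $F(E)=C_N(\sqrt2\sin(E/2-\pi/4))^2$ lies in $\mathcal P_N$. It is nonnegative, and it is at most 1 on $[0,\pi]$. Moreover,
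$$
F(-2\epsilon)=\cosh^2\big(N\operatorname{arccosh}(\cos\epsilon+\sin\epsilon)\big)=\cosh^2\big(N\sqrt{2\epsilon}\,(1+\mathcal O(\epsilon))\big).
$$
This exceeds $1/p$ under the stated condition. By continuity, $F$ is an edge filter for some $\xi$ and $h$, and Lemma 1(a) applies.

**Lower bound.** Take $a=2\epsilon(1+\epsilon)$ and
$$
P_*(E)=C_{2N}\left(\frac{\sin(E/2-(\pi+a)/4)}{\sin((\pi-a)/4)}\right)\in\mathcal P_N .
$$
There are points $a=x_0<\dots<x_{2N}=\pi$ with $P_*(x_k)=(-1)^k$. Trigonometric interpolation gives, for all $P\in\mathcal P_N$,
$$
P(0)=\sum_k(-1)^kc_kP(x_k),\qquad c_k=\prod_{j\ne k}\frac{\sin(x_j/2)}{|\sin((x_j-x_k)/2)|}.
$$
Here $c_0\ge1$. Taking $P=1$ and $P=P_*$ yields
$$
Z:=\sum_{k\text{ even}}c_k=1+\sum_{k\text{ odd}}c_k=\frac{1+P_*(0)}2=\cosh^2\big(N\sqrt{2\epsilon}\,(1+\mathcal O(\epsilon))\big).
$$
Under the stated condition, $Z\le1/p$. Consider the measures
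$$Z^{-1}\sum_{k\text{ even}}c_k\delta_{x_k}\qquad\text{and}\qquad Z^{-1}\Big(\delta_0+\sum_{k\text{ odd}}c_k\delta_{x_k}\Big).$$
They agree on $\mathcal P_N$, have overlap at least $p$, and have ground energies $a$ and $0$. Lemma 2(a) with $\delta=0$ finishes the proof. ∎

### B.3 Proof of Theorem 4

Both upper bounds use the filter of Lemma 4, with $\gamma'=(1+\eta)\gamma$ in place of $\gamma$. We sample from $q_t=\tanh(\eta\gamma/2)e^{-\eta\gamma|t|}$. The hypothesis of Lemma 1(a) then holds with $B=e^{(1+o(1))L}$. Since $\arccos e^{-v}\sim\sqrt{2v}$ as $v\to0$, we have, for $0<x=o(\gamma)$,
$$
F(-x)\ge(1-o(1))\,e^{-Lx^2}\cosh^2\Big((1-o(1))L\sqrt{x/(\pi\gamma')}\Big).\tag{4}
$$
Here $Lx^2$ is of smaller order than the argument of $\cosh$.

**Part (a), upper bound.** Take $L=(1+\eta)\Lambda_\gamma$ and $h=\epsilon/\Lambda_\gamma$. For $x=(2-o(1))\epsilon$, the argument of $\cosh$ in (4) is $(\sqrt{1+\eta}-o(1))\ell$. By (2), $F$ is an edge filter with constant margin. Lemma 1(a) gives the bound.

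**Part (a), lower bound.** Apply Lemma 5(ii) with $a=2(1+\eta)\epsilon$ and $L=(1-\eta)(1+\eta)^{-1/2}\Lambda_\gamma$, so that $\omega=2(1-\eta)\ell$. Define $m_\pm$ by (3), now with $w(z)=e^{-Lz^2}$ and $R=1$. Again $w(-a)=e^{-o(\ell)}$, and $w\le e^{-L}$ on $[R,\infty)$.

On $|\operatorname{Im}z|\le\gamma$ we have $|w(z)e^{-itz}|\le e^{L\gamma^2+\gamma|t|}$. Therefore
$$
\Big|\int e^{-itE}\,d(m_+-m_-)\Big|\le e^{\gamma|t|}e^{-(1-o(1))L}\qquad\text{for all }t.
$$
Normalize and translate as in Appendix B.1. Lemma 2(b) gives $M_\gamma\ge e^{(2-o(1))L}$.

**Part (b), upper bound.** First apply part (a) with accuracy $\eta\Delta/2$, and take the median of a constant number of runs. This costs $e^{o(\Lambda_\Delta)}$ tests. With probability at least $5/6$, it yields $\theta$ with $(1-\eta)\Delta\le\theta-E_0\le\Delta$.

Now take $L=(1+3\eta)\Lambda_\Delta$. By (4),
$$\ln F(E_0-\theta)\ge\big[(1+3\eta)(1-\eta)-o(1)\big]\ln(1/\epsilon),$$
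so eventually $pF(E_0-\theta)\ge4/\epsilon$. Every other eigenvalue $E$ has $E-\theta\in[0,\pi]$. Hence
$$
\sum_tF_te^{i\theta t}y(t+1)=\int F(E-\theta)e^{-iE}\,d\mu(E)
$$
is within 1 of $\mu(\{E_0\})F(E_0-\theta)e^{-iE_0}$.

Sample as in Algorithm 1, but run the tests at times $t_k+1$ and keep both real and imaginary parts. With $\mathcal O(B^2)$ tests, this estimates the sum within 1 with probability at least $5/6$. The argument of the estimate determines $E_0$ within $\arcsin(\epsilon/2)\le\epsilon$.

**Part (b), lower bound.** Apply Lemma 5(ii) with $a=\Delta$ and $L=(1-\eta)\Lambda_\Delta$, so that $\omega=(1-\eta)\ln(1/\epsilon)$. Put $b=-\Delta-3\epsilon$, and use the entire function
$$
f(z)=e^{-Lz^2}\,\frac{e^{-itz}-e^{-itb}}{z-b}.
$$
By the maximum principle, $|f|\le2\gamma^{-1}e^{L\gamma^2+\gamma|t|}$ on $|\operatorname{Im}z|\le\gamma$. Discard the nodes beyond 1 and multiply (6) by $3\epsilon e^{L\Delta^2}$. This shows that the signed measure
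$$
\delta_{-\Delta}-\delta_b-\sum_{x_k\le1}(-1)^kd_k(\delta_{x_k}-\delta_b),\qquad d_k=\frac{3\epsilon\,c_k\,e^{L(\Delta^2-x_k^2)}}{x_k-b},
$$
has Fourier transform at most $e^{\gamma|t|}e^{-(1-o(1))L}$ in modulus. Its total mass is zero, and
$$\sum_kd_k=\mathcal O(\epsilon e^{\omega+L\Delta^2}/\Delta)=\epsilon^{\eta-o(1)}\to0.$$
Its normalized positive and negative parts thus have weight $1-o(1)$ at $-\Delta$ and at $b$, respectively. All their other atoms lie in $[0,1]$. After translation by $-b$, both satisfy the gap promise, as do the mixtures in Lemma 2(b). Their ground energies differ by $3\epsilon$. Lemma 2(b) with $\xi=(1-p)/2$ gives $M_{\gamma,\Delta}\ge e^{(2-o(1))L}$. ∎

### B.4 Proof of Theorem 5

Choose $a\in(2\epsilon,2\pi/3]$ with $Na\le(1-p)/p$, and let $E_\pm=(\pi\pm a)/2$. Videnskii's inequality with $b=\pi/2$ gives
$$|P(E_+)-P(E_-)|\le2Na\max_{[0,\pi]}|P|\qquad(P\in\mathcal P_N).$$
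By Fact 3, there are finitely supported positive measures $\alpha_\pm$ on $[0,\pi]$ such that $\delta_{E_+}+\alpha_+$ and $\delta_{E_-}+\alpha_-$ agree on $\mathcal P_N$. The masses of $\alpha_\pm$ are equal, and each is at most $Na$. After normalization, $E_\pm$ has weight at least $1/(1+Na)\ge p$. Lemma 2(a) proves the first claim.

For the second claim, take the largest $N\ge0$ with $N\epsilon<(1-p)/(2p)$. On these two instances, the outcome distributions of any noisy test differ by at most $e^{-\gamma(N+1)}$ in total variation. Separation requires total variation at least $1/3$. ∎

### B.5 Auxiliary lemmas

The following lemmas are proved in Appendix C.

**Lemma 3 (A band-limited edge).** *For $\kappa,\beta>0$, let*
$$g(z)=e^{-i\kappa z}\,{}_1F_1(\tfrac14+i\beta;\tfrac12;2i\kappa z),\qquad A=\Gamma(\tfrac14)^2/|\Gamma(\tfrac14+i\beta)|^2\ge1 .$$
*Then $g$ is real on $\mathbb R$, $|g(z)|\le Ae^{\kappa|\operatorname{Im}z|}$ on $\mathbb C$, and $|g|\le1$ on $[0,\infty)$. For $0\le x\le2\beta/\kappa$,*
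$$g(-x)\ge\cosh\sqrt{8\kappa\beta x-4\kappa^2x^2}.$$

**Lemma 4 (An analytic edge).** *Let $0<\gamma\le1\le L$ and $\lambda=L+\gamma^{-2}$. There is a $2\pi$-periodic $F\ge0$ with $F\le1$ on $[0,\pi]$ and $|F_t|\le\gamma e^{L(1+\gamma^2)-\gamma|t|}$, such that for $x\ge0$,*
$$
F(-x)\ge(1-e^{-L})\,e^{-\lambda x^2}\cosh^2\Big(\frac L\pi\arccos e^{-\pi x/(2\gamma)}\Big).
$$

**Lemma 5 (Alternating extrapolation).** *Let $a,L>0$, and consider either of two cases.*

*(i) For $T>0$, put $\omega=\sqrt{8TLa/\pi}$. Call an entire function $f$ admissible if $|f(z)|\le e^{T|\operatorname{Im}z|}$ on $\mathbb C$.*

*(ii) For $\gamma>0$, put $T=L/\gamma$ and $\omega=2L\sqrt{a/(\pi\gamma)}$. Call an entire function $f$ admissible if $|f|\le1$ on $|\operatorname{Im}z|\le\gamma$.*

*Suppose $L\to\infty$ and $\omega/L\to0$. Then there are nodes $0=x_0<x_1<\cdots$, at most $1+2TR+L$ of them in any interval $[0,R]$, and weights $c_k>0$ with*
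$$
c_0\ge1-o(1),\qquad\sum_{k\text{ even}}c_k\le(1+o(1))\cosh^2\frac\omega2,\qquad\sum_kc_k=\mathcal O(e^\omega),\tag{5}
$$
*such that, uniformly over admissible $f$,*
$$
f(-a)=\sum_k(-1)^kc_kf(x_k)+\mathcal O(e^{\omega-L}).\tag{6}
$$

## C Proofs of technical lemmas

### C.1 Proof of Lemma 1

By (1), $G(\theta_j)\le1$ whenever $\theta_j\le E_0$. Also, some grid point $\theta_*\in[E_0+2\epsilon-h,E_0+2\epsilon]$ has $G(\theta_*)\ge1+2\xi$. Suppose $\hat G$ lies on the correct side of $1+\xi$ at all these points. Then the selected grid point lies in $(E_0,E_0+2\epsilon]$, and the output is correct.

(a) Each $\hat G(\theta_j)$ is an average of independent unbiased terms bounded by $\sqrt2B$. By Hoeffding's inequality and a union bound, the failure probability is at most $2Je^{-M\xi^2/(4B^2)}\le1/3$.

(b) Each $\hat G(\theta_j)$ is unbiased, with variance at most $JF_0G(\theta_j)/M$. Also, $\sum_{\theta_j\le E_0}G(\theta_j)\le\Sigma$. By Chebyshev's inequality, the points $\theta_j\le E_0$ contribute at most $JF_0\Sigma/(M\xi^2)$ to the failure probability. For $G\ge1+2\xi$ we have $G/(G-1-\xi)^2\le3/\xi^2$, so $\theta_*$ contributes at most $3JF_0/(M\xi^2)$. ∎

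### C.2 Proof of Lemma 2

Part (a) rests on the fact that a depth-$N$ algorithm can be made to see only $y(1),\dots,y(N)$. Given a unitary $U_0$ and a unit vector $\Phi_0$ on $\mathbb C^d$, draw a Haar-random isometry $V:\mathbb C^d\to\mathbb C^D$ and set
$$
U=V(U_0+I)V^\dagger-I,\qquad\Phi=V\Phi_0 .\tag{7}
$$
Thus $U$ acts as $U_0$ on the range of $V$, and as $e^{-i\pi}$ on its orthogonal complement.

**Lemma 6.** *Suppose two pairs $(U_0,\Phi_0)$ have the same signal for $|t|\le N$. Run a depth-$N$ algorithm on (7) for each pair. The two distributions of its transcript, averaged over $V$, have total variation distance tending to zero as $D\to\infty$.*

*Proof.* Let $k$ bound the number of copies plus twice the number of queries. It does not depend on $D$.

*One circuit.* Let $s_j=\pm1$ be the direction of layer $j$. Put $I_0=\{0\}$ and $I_j=I_{j-1}\cup(I_{j-1}+s_j)$. Then $I_j$ consists of $j+1$ consecutive integers. Let $\Pi_j$ project onto $K_j=\operatorname{span}\{U_0^t\Phi_0:t\in I_j\}$. In layer $j$, replace $U^{s_j}$ by
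$$
U_j=V(U_0^{s_j}+I)\Pi_{j-1}V^\dagger-I .
$$
This operator has norm at most 3. With $v_t=VU_0^t\Phi_0$, it maps $v_t$ to $v_{t+s_j}$ for $t\in I_{j-1}$, and it equals $-I$ on the orthogonal complement of those vectors.

The final vector of the modified circuit is therefore a function of $(v_t)_{t\in I_N}$ alone. The law of this tuple is determined by its Gram matrix, whose entries are $y(t-t')$ with $|t-t'|\le N$. So the modified final vector has the same law for both pairs.

It remains to bound the effect of the modification. The modified vector $\psi$ entering layer $j$ has norm at most $3^k$ and depends only on $V|_{K_{j-1}}$. Conditioned on this restriction,
$$\mathbb E[V(I-\Pi_{j-1})V^\dagger]\le \frac{d}{D-d}\,I.$$
Since $U^{s_j}-U_j=V(U_0^{s_j}+I)(I-\Pi_{j-1})V^\dagger$, applying this difference to one register of $\psi$ gives expected squared norm $\mathcal O_{k,d}(1/D)$. The other queries of the layer act on disjoint registers and have bounded norm. Telescoping over the queries, the true and modified final vectors are at expected distance $\mathcal O_{k,d}(D^{-1/2})$. Hence the averaged outcome distributions of a single circuit agree for the two pairs up to $o(1)$, uniformly over circuits.

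*Classical feedback.* Let $q_z(V)$ be the probability of a partial transcript $z$. It is a sum of squared moduli of polynomials of degree at most $k$ in the entries of $V$ and $\bar V$. These polynomials form a function space of dimension $r\le(2dD+1)^k$.

The space is invariant under the transitive action of the unitary group on isometries. So the squared moduli of an orthonormal basis sum to the constant $r$. By Cauchy–Schwarz, $|P(V)|^2\le r\,\mathbb E|P|^2$ for every $P$ in the space. Hence the density of $V$ conditioned on $z$ is at most $r$.

The probability $\pi_S(V)$ of any event $S$ in the next circuit is $\mathcal O(k)$-Lipschitz in $V$. By Fact 4,
$$
\big|\mathbb E[\pi_S\mid z]-\mathbb E\pi_S\big|\le D^{-1/4}+2re^{-c'\sqrt D/k^2}=o(1),
$$
uniformly in $z$ and $S$. Combined with the one-circuit case, this shows that the conditional laws of the next outcome agree for the two pairs up to $o(1)$. Summing over the boundedly many circuits proves the lemma. ∎

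**Part (a).** By Fact 3, there are finitely supported positive measures $\alpha_\pm$ on $[0,2\pi]$ such that $\mu_++\alpha_+$ and $\mu_-+\alpha_-$ agree on $\mathcal P_N$. The measures $\alpha_\pm$ have a common mass $\delta'\le\delta$.

Let $(U_\pm,\Phi_\pm)$ realize $\mu_\pm$ with one eigenvector per atom. Form $U'_\pm$ by adjoining one eigenvector for each atom of $\alpha_\pm$. Choose $\Phi'_\pm$ with spectral measure $(\mu_\pm+\alpha_\pm)/(1+\delta')$ and $|\langle\Phi_\pm|\Phi'_\pm\rangle|^2=1/(1+\delta')$. Pad all spaces to a common dimension with energy $\pi$, and run the algorithm on (7) for each pair in the chain
$$
(U_+,\Phi_+),\ (U'_+,\Phi_+),\ (U'_+,\Phi'_+),\ (U'_-,\Phi'_-),\ (U'_-,\Phi_-),\ (U_-,\Phi_-).
$$
The four middle pairs need not satisfy the promise, but the circuits are still well defined on them.

By Lemma 6, the first, third and fifth steps change the transcript by $o(1)$ in total variation. The other two steps change only the $M$ input copies, by trace distance at most $\sqrt{M\delta}$ each. The two ends must differ by at least $1/3$. Letting $D\to\infty$ gives $2\sqrt{M\delta}\ge1/3$.

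**Part (b).** At nonzero integers $t$, the Fourier transform of the uniform measure on $[1,3]$ has modulus $|\sin t/t|<0.85$. Let $\nu$ be a discretization so fine that this modulus is at most $0.9$ for $1\le|t|\le N$, or for $1\le|t|\le1/\gamma$ in the noisy model.

For $t\ne0$, the two means $u_\pm$ of any allowed test then satisfy $|u_\pm|\le1-\xi/10$ and $|u_+-u_-|\le\delta$. The relative entropy between the outcomes is at most
$$\frac{(u_+-u_-)^2}{1-u_-^2}\le\frac{10\delta^2}{\xi}.$$
Tests with $t=0$ contribute nothing. The chain rule and Pinsker's inequality give $10M\delta^2/\xi\ge2/9$. ∎

### C.3 Proof of Lemma 3

The bound $|g(z)|\le Ae^{\kappa|\operatorname{Im}z|}$ follows by taking absolute values in the integral of Fact 1. Kummer's equation becomes
$$
zg''+\tfrac12g'+(2\kappa\beta+\kappa^2z)g=0 .
$$
Hence $v(s)=g(s^2)$ and $r(s)=g(-s^2)$ satisfy
$$
v''=-(8\kappa\beta+4\kappa^2s^2)\,v,\qquad r''=(8\kappa\beta-4\kappa^2s^2)\,r .
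$$
Both have value 1 and derivative 0 at $s=0$, so both are real.

Put $Q(s)=8\kappa\beta+4\kappa^2s^2$. For $s\ge0$,
$$(v^2+v'^2/Q)'=-Q'v'^2/Q^2\le0,$$
so $|v|\le1$.

On $[0,\sqrt x]$, the coefficient in the equation for $r$ is at least $Q_0=8\kappa\beta-4\kappa^2x\ge0$. Iterating the corresponding integral equation gives $r(s)\ge\cosh(s\sqrt{Q_0})$ there. Take $s=\sqrt x$. ∎

### C.4 Proof of Lemma 4

The two boundary values of the principal $\arccos\zeta$ on $(1,\infty)$ are opposite. Hence an even entire function of $\arccos\zeta$ is holomorphic on $\mathbb C\setminus(-\infty,-1]$. It follows that
$$
F^0(z)=\cosh^2\Big(\frac L\pi\arccos e^{\pi z/(2\gamma)}\Big)
$$
is holomorphic on $|\operatorname{Im}z|<2\gamma$. It is nonnegative on $\mathbb R$. On $[0,\infty)$ the arccosine is imaginary, so $F^0\le1$ there. For $|\operatorname{Im}z|\le\gamma$, the real part of the arccosine lies in $[0,\pi/2]$, so $|F^0|\le e^L$.

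Define
$$
F(E)=\frac1{1+e^{-L}}\sum_{k\in\mathbb Z}F^0(E+2\pi k)\,e^{-\lambda(E+2\pi k)^2}.
$$
For $E\in[0,\pi]$, the terms with $k\neq0$ sum to at most $2e^L\sum_{k\ge1}e^{-L\pi^2k^2}\le e^{-L}$. Thus $F\le1$ there. The term $k=0$ gives the lower bound on $F(-x)$.

Finally, write $F_t$ as an integral over $\mathbb R$, and move the contour to $\operatorname{Im}E=\gamma\operatorname{sgn}t$. This gives
$$
|F_t|\le\frac1{2\pi}\sqrt{\frac\pi\lambda}\;e^{L+\lambda\gamma^2-\gamma|t|}\le\gamma e^{L(1+\gamma^2)-\gamma|t|}.\qquad∎
$$

### C.5 Proof of Lemma 5

**The conformal map.** In the two cases, respectively, set
$$
\begin{aligned}
&\text{(i)}&& W=2L/(\pi T),&& m(\zeta)=1+1/\zeta,&& \mathcal D=\mathbb C\setminus(-\infty,-W];\\
&\text{(ii)}&& W=\gamma/\pi,&& m(\zeta)=1/(1-e^{-\zeta}),&& \mathcal D=\{|\operatorname{Im}z|<\gamma\}.
\end{aligned}
$$
Let $\Omega=2T\sqrt W$. In both cases $\omega=\Omega\sqrt a$ and $L/\pi\le TW\le L$. Hence $a/W=\omega^2/(2TW)^2\to0$.

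On the closed upper half of $\mathcal D$, define
$$
\varphi(z)=T\int_0^z\sqrt{m(\zeta/W)}\,d\zeta ,
$$
using the principal root in the interior and its limits on the boundary. In the interior, $m$ takes values in the lower half-plane, so $\operatorname{Re}\varphi'>0>\operatorname{Im}\varphi'$. Thus $\operatorname{Im}\varphi(x+iy)$ increases with $y$ and decreases with $x$. Since $\varphi$ is real on $[0,\infty)$ and $\varphi'\to T$ as $x\to+\infty$,
$$
\operatorname{Im}\varphi(x+iy)\ge Ty.\tag{8}
$$

On the negative real axis inside $\mathcal D$, we have $\varphi(-x)=iu(x)$, where
$$u(x)=T\int_0^x\sqrt{-m(-r/W)}\,dr .$$
In case (i), $u(W)=\pi TW/2=L$, and $\varphi'$ is real on the cut. So $\operatorname{Im}\varphi=L$ on the cut. In case (ii), (8) gives $\operatorname{Im}\varphi\ge L$ on the upper boundary line. In both cases $1+\zeta\le\zeta m(\zeta)\le1$ for $-1<\zeta<0$, which gives
$$
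\omega\sqrt{1-a/W}\le u(a)\le\omega.\tag{9}
$$

**Nodes and weights.** The function $S(z)=\sqrt z\,\sin\varphi(z)$ is real on $\mathcal D\cap\mathbb R$. By reflection, it extends holomorphically to $\mathcal D$. Its zeros are the points $x_k\ge0$ with $\varphi(x_k)=k\pi$, and they are simple. For $\zeta>0$ we have $1\le m(\zeta)\le1+1/\zeta$. Therefore
$$\varphi(R)\le TR+2T\sqrt{WR}\le2TR+L,$$
which bounds the number of nodes.

Let $\psi(s)=\varphi(s^2)$, $s_k=\sqrt{x_k}$, and
$$
K(z)=\frac{\sqrt a\,\sinh u(a)}{(z+a)S(z)} .
$$
The residue of $K$ is $-1$ at $-a$, and $(-1)^kc_k$ at $x_k$, where
$$
c_0=\frac{\sinh u(a)}{\omega},\qquad c_k=\frac{2\sqrt a\,\sinh u(a)}{(s_k^2+a)\,\psi'(s_k)}\quad(k\ge1).
$$

**Proof of (5).** By (9), $1-o(1)\le c_0\le\sinh\omega/\omega$. With $\zeta=s^2/W$, we have $(\psi'(s)/\Omega)^2=\zeta m(\zeta)$. This quantity increases with $\zeta$ and lies in $[1,1+\zeta]$. So $\psi$ is convex, $\psi'\ge\Omega$, and $s_k\psi'(s_k)\ge k\pi$. It follows that
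$$(s_k^2+a)\psi'(s_k)^2\ge k^2\pi^2+\omega^2.$$
Also, $\varphi(x)\ge Tx$ gives $x_k/W\le\pi^2k/L$, so $\psi'(s_k)/\Omega\le1+\pi\sqrt{k/L}$. Therefore
$$
c_k\le\frac{2\omega\sinh\omega}{k^2\pi^2+\omega^2}\Big(1+\pi\sqrt{k/L}\Big).
$$
The terms containing $\sqrt{k/L}$ sum to $\mathcal O(\sqrt{\omega/L}\,\sinh\omega)=o(\cosh^2(\omega/2))$. For the remaining terms, the partial fraction expansion of $\coth$ gives
$$
\frac{\sinh\omega}{\omega}+\sum_{j\ge1}\frac{2\omega\sinh\omega}{4j^2\pi^2+\omega^2}=\cosh^2\frac\omega2,\qquad
\frac{\sinh\omega}{\omega}+\sum_{k\ge1}\frac{2\omega\sinh\omega}{k^2\pi^2+\omega^2}=\cosh\omega .
$$
This proves (5).

**Proof of (6).** Hold the parameters fixed. Integrate $fK$ around the boundary of $\mathcal D\cap\{|\operatorname{Re}z|,|\operatorname{Im}z|<X\}$, and let $X\to\infty$ through values with $\varphi(X)\in\pi(\mathbb Z+\frac12)$.

We first check that $f/\sin\varphi$ stays bounded on the sides of the square. By reflection, it suffices to consider $y=\operatorname{Im}z\ge0$. We use $|\sin\varphi|\ge\sinh\operatorname{Im}\varphi$.

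- For $y\ge1/T$, the bound follows from (8) and admissibility.
- For $y\le1/T$ on the left side, $\operatorname{Im}\varphi\ge u(a)>0$ by monotonicity.
- For $y\le1/T$ on the right side, $\varphi(X+iy)=\varphi(X)+iTy+o(1)$, so $|\sin\varphi|\ge1-o(1)$.

Thus $fK=\mathcal O(X^{-3/2})$ on these sides, and their contribution vanishes.

What remains is the integral over $\partial\mathcal D$, with the cut traversed on both sides in case (i). There $|f|\le1$, $|S(z)|\ge|z|^{1/2}\sinh L$, and $|z|\ge W\ge2a$. The residue theorem gives
$$
\Big|f(-a)-\sum_k(-1)^kc_kf(x_k)\Big|\le\frac{\sqrt a\,\sinh\omega}{\pi\sinh L}\int_{\partial\mathcal D}\frac{|dz|}{|z|^{3/2}}=\mathcal O\Big(\sqrt{a/W}\;e^{\omega-L}\Big).\qquad∎
$$
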